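# A short analysis of column sampling for kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel ridge regression with a kernel matrix approximated from $p$ uniformly sampled columns. A theorem of Bach (2013) states that the expected prediction error is nearly unchanged once $p$ exceeds the maximal marginal degrees of freedom by a logarithmic factor. Existing proofs rely on matrix concentration inequalities. We give a self-contained proof based on one observation: after a change of variables, each new column removes on average a fixed fraction of the part of the residual spectrum that lies above a threshold. Markov's inequality is then the only probabilistic tool needed. The theorem was originally stated for an arbitrary noise covariance, and we show that it is false in that generality. We prove it for white noise, with half as many columns, as a special case of a corrected bound that holds for every covariance.

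## 1. Introduction

Kernel methods on $n$ observations involve an $n\times n$ matrix, which is often too large to compute. A standard remedy is the Nyström method (Williams and Seeger, 2001), which uses $p$ random columns and runs in time $O(p^2n)$. For ridge regression with a fixed design, Bach (2013, Theorem 1) gave a value of $p$ that suffices to preserve the prediction error up to a factor $1+4\delta$. It is of order $d/\delta$ times a logarithm, where $d$ is a version of the *degrees of freedom* of the problem.

The proofs we know show that a subsampled covariance matrix approximates the full one. This is more than the problem requires, because the approximation depends on the sampled points only through their *span*. In this paper, we follow the span as it grows, one Gram-Schmidt step at a time.

Our contributions are as follows:

- In Section 4.2, we obtain Bach's bound for white noise, and its bias part for any noise. The complete proof is in Appendix A. Beyond basic linear algebra, it uses only Markov's inequality.
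- In Section 4.3, we show that the statement as printed, which allows any noise covariance, cannot be proved. It fails for a kernel matrix of rank two and independent noise with unequal variances. This is the only respect in which our theorem asserts less than the original.

## 2. Ridge regression with positive-definite kernels

### 2.1 Problem formulation

Let $K\in\mathbb R^{n\times n}$ be a non-zero positive semi-definite matrix and let $\lambda>0$. We observe $y=z+\varepsilon$, where $z\in\mathbb R^n$ is deterministic and $\varepsilon$ has zero mean and finite covariance matrix $C$. The noise is *white* if $C=\sigma^2\mathrm{Id}$. For a positive semi-definite matrix $M$, ridge regression with kernel matrix $M$ predicts
$$\hat z_M=H_My,\qquad H_M=M(M+n\lambda\,\mathrm{Id})^{-1}.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\preccurlyeq B$ when $B-A$ is positive semi-definite. We use two textbook consequences of $A\preccurlyeq B$ for symmetric matrices. First, the $k$-th largest eigenvalue of $A$ is at most that of $B$, for every $k$ (*eigenvalue monotonicity*). Second, $B^{-1}\preccurlyeq A^{-1}$ if $A$ is positive definite.

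### 2.2 Related work

**Analyses through matrix concentration.** Bach (2013) introduces a regularized approximation with a second regularization parameter, and rescales the features accordingly. He then compares sampling with and without replacement, and applies the matrix Bernstein inequality of Tropp (2012), which rests on Lieb's concavity theorem. El Alaoui and Mahoney (2015) noted that the bias is not monotone in the kernel matrix, as that argument assumes, and gave another argument for i.i.d. Gaussian noise. Rudi et al. (2015) treat random designs, also through a Bernstein inequality.

The simplest earlier route we know is that of Musco and Musco (2017), written for leverage score sampling. They bound the approximation error in operator norm by the matrix Bernstein inequality, and pass to the bias by a resolvent identity, building on El Alaoui and Mahoney. We keep this deterministic step, as well as Bach's idea of rescaling the features. We remove the concentration inequality and the second regularization parameter, and we handle sampling without replacement directly.

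**Analyses of randomly pivoted Cholesky.** This algorithm samples each column with probability proportional to the diagonal of the current residual. Chen et al. (2022) study it one step at a time and obtain trace-norm bounds, including one for uniform sampling when the diagonal is constant.

The work closest to ours is Epperly (2026, Lemma 4.2), which we quote in the form given by Fang et al. (2026, Lemma 3.3). For a non-negative convex function $f$ with $f(0)=0$, one step takes the residual $S$ to a residual $S'$ such that
$$\mathbb E\operatorname{tr}f(S')\leqslant\operatorname{tr}f(S)-\frac{\operatorname{tr}Sf(S)}{\operatorname{tr}S}.$$
Fang et al. apply this to a convex cutoff function, after controlling the random denominator by a separate argument with determinants. The one-step inequality in our Lemma 3 is the counterpart for uniform sampling and $f(x)=(x-\gamma)_+$, so this type of potential is not new. What we add is that, on the rescaled features, the denominator can be taken to be the constant $d$. The decay is then geometric from the first step, and Bach's bound follows. We do not invoke any of these results in our proofs.

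## 3. Approximation from sampled columns

Let $V=\{1,\dots,n\}$, and let $I$ be a uniformly random subset of $V$ of size $p$, with $1\leqslant p\leqslant n$. The approximation of $K$ is
$$L=K(V,I)\,K(I,I)^\dagger\,K(I,V),$$
where $K(A,B)$ is the submatrix with rows in $A$ and columns in $B$, and $\dagger$ denotes the pseudo-inverse.

**Interpretation as a projection.** Write $K=\Phi\Phi^\top$, and let $\Phi_I$ consist of the rows of $\Phi$ indexed by $I$. The matrix $\Phi_I^\top(\Phi_I\Phi_I^\top)^\dagger\Phi_I$ is the orthogonal projection onto the span of these rows. Thus $L$ is the Gram matrix of the rows of $\Phi$ after projection onto that span, and $K-L=\Phi\Pi\Phi^\top$, where $\Pi$ is the complementary projection. It follows that $0\preccurlyeq L\preccurlyeq K$ and $\|K-L\|=\|\Phi\Pi\|^2$. With $\Phi=K^{1/2}$, this reads
$$\|K-L\|=\max\big\{v^\top Kv\ :\ \|v\|\leqslant1,\ (K^{1/2}v)_i=0\text{ for all }i\in I\big\}.\tag{1}$$

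## 4. Fixed design analysis

### 4.1 In-sample prediction error

**Bias and variance.** Since the noise has zero mean, the error $\frac1n\mathbb E_\varepsilon\|\hat z_M-z\|^2$ is the sum of
$$\mathrm{bias}(M)=n\lambda^2\|(M+n\lambda\,\mathrm{Id})^{-1}z\|^2\qquad\text{and}\qquad\mathrm{variance}(M)=\tfrac1n\operatorname{tr}CH_M^2.$$

**Degrees of freedom.** As in Bach (2013), we set
$$d=n\max_{i\in V}(H_K)_{ii},\qquad R^2=\max_{i\in V}K_{ii}.$$
The number $d$ is the *maximal marginal degrees of freedom*. It bounds the two usual notions of degrees of freedom, since $\operatorname{tr}H_K^2\leqslant\operatorname{tr}H_K\leqslant d$.

### 4.2 Predictive performance of uniform sampling

**Theorem 1 (Prediction error after column sampling).** *Let $\delta\in(0,1)$ and suppose that*
$$p\geqslant\frac{16d}{\delta}\log\frac{nR^2}{\delta\lambda}.\tag{2}$$
*Then, for every $z$ and every noise covariance $C$,*
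$$\frac1n\mathbb E_I\mathbb E_\varepsilon\|\hat z_L-z\|^2\leqslant(1+4\delta)\,\mathrm{bias}(K)+\frac1n\min\big\{\|C\|\operatorname{tr}H_K^2,\ \operatorname{tr}CH_K\big\}.\tag{3}$$
*In particular, if the noise is white,*
$$\frac1n\mathbb E_I\mathbb E_\varepsilon\|\hat z_L-z\|^2\leqslant(1+4\delta)\,\frac1n\mathbb E_\varepsilon\|\hat z_K-z\|^2.\tag{4}$$

**Proof sketch.** The columns of $H_K^{1/2}$ have squared norm at most $d/n$. We project out the sampled ones in turn, and track the total amount by which the remaining eigenvalues exceed a threshold $\gamma$. Each step multiplies its expectation by at most $e^{-\gamma/d}$. A change of variables turns this into a tail bound for $\|K-L\|$, which controls the bias. The variance bound follows from $L\preccurlyeq K$. Appendix A gives the complete proof. ∎

**Comparison with the original statement.** Bach states Eq. (4) under the condition
$$p\geqslant\Big(\frac{32d}{\delta}+2\Big)\log\frac{nR^2}{\delta\lambda},\tag{5}$$
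which implies Eq. (2). As in the original, $z$, $K$ and $\lambda$ are arbitrary, columns are drawn without replacement, and the bound holds in expectation. The noise need not be Gaussian or have independent components.

**Bounds in probability.** For white noise and any $p$, Eqs. (7), (8) and (9) below also show that
$$\mathbb E_\varepsilon\|\hat z_L-z\|^2\leqslant(1-\delta/2)^{-2}\,\mathbb E_\varepsilon\|\hat z_K-z\|^2$$
with probability at least $1-\frac{4d}{\delta}e^{-p\delta/(4d)}$ over $I$.

### 4.3 Noise with general covariance

The original proof treats the variance as a non-decreasing function of the kernel matrix for every $C$. This would require $H_L^2\preccurlyeq H_K^2$, which does not follow from $H_L\preccurlyeq H_K$. The next result, proved in Appendix B, shows that the conclusion itself fails.

**Proposition 2 (Failure for unequal noise variances).** *Let $1\leqslant p\leqslant n-2$, $\lambda=1$, $z=0$ and $\varepsilon=(\xi,0,\dots,0)^\top$, where $\xi$ is a uniform random sign. For $\eta\in(0,1/2]$, let $K$ be the Gram matrix of*
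$$\phi_1=(0,\eta),\qquad\phi_2=(1,0),\qquad\phi_3=\dots=\phi_n=(\eta,\eta).$$
*Then $R^2=1$, $d\leqslant1$, and*
$$\frac{\mathbb E_I\mathbb E_\varepsilon\|\hat z_L-z\|^2}{\mathbb E_\varepsilon\|\hat z_K-z\|^2}\geqslant\frac{(n-p)(n-p-1)}{n(n-1)}\cdot\frac1{16n\eta^2}.$$

For example, take $n=1000$, $p=502$, $\delta=1/2$ and $\eta=10^{-3}$. Eq. (5) holds because $66\log2000<502$. The ratio exceeds $15$, whereas Eq. (4) would bound it by $3$. Since the ratio is unbounded as $\eta\to0$, no change of constants repairs the statement.

## 5. Conclusion

The guarantee for column sampling in kernel ridge regression follows from a contraction inequality for a single Gram-Schmidt step. The argument also explains the role of the degrees of freedom: $d/n$ bounds the squared length by which that step divides. The bias is preserved whatever the noise, while a relative bound on the variance needs an assumption on the noise covariance.

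## Appendix A. Proof of Theorem 1

We start with a lemma on random projections, and then apply it to the columns of $H_K^{1/2}$.

### A.1 Projecting out a random subset of vectors

**Lemma 3 (Decay of the residual).** *Let $d>0$, let $\psi_1,\dots,\psi_n\in\mathbb R^n$ satisfy $\|\psi_i\|^2\leqslant d/n$, and let $S=\sum_i\psi_i\psi_i^\top$. For $J\subset V$, let $Q_J$ be the orthogonal projection onto $\{\psi_j:j\in J\}^\perp$. If $I$ is a uniformly random subset of size $p$, then for all $\gamma>0$,*
$$\mathbb P_I\big(\|Q_ISQ_I\|\geqslant2\gamma\big)\leqslant\frac{\operatorname{tr}S}{\gamma}\,e^{-p\gamma/d}.$$

**Proof.** Let $S_J=Q_JSQ_J$. Let $F_J=(S_J-\gamma\,\mathrm{Id})_+$ be the matrix obtained from $S_J$ by replacing each eigenvalue $x$ with $(x-\gamma)_+=\max\{x-\gamma,0\}$.

Fix $J\neq V$ and put $u_i=Q_J\psi_i$, so that $S_J=\sum_{i\notin J}u_iu_i^\top$ and $\|u_i\|^2\leqslant d/n$. For $i\notin J$, let $P_i=\mathrm{Id}-u_iu_i^\top/\|u_i\|^2$, with $P_i=\mathrm{Id}$ if $u_i=0$. By Gram-Schmidt, $Q_{J\cup\{i\}}=P_iQ_J$, and so
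$$S_{J\cup\{i\}}-\gamma\,\mathrm{Id}\ =\ P_iS_JP_i-\gamma\,\mathrm{Id}\ \preccurlyeq\ P_i(S_J-\gamma\,\mathrm{Id})P_i\ \preccurlyeq\ P_iF_JP_i.$$
The right-hand side is positive semi-definite. By eigenvalue monotonicity, its trace is at least the sum of the positive eigenvalues of the left-hand side. Hence
$$\operatorname{tr}F_{J\cup\{i\}}\leqslant\operatorname{tr}P_iF_JP_i\leqslant\operatorname{tr}F_J-\frac nd\,u_i^\top F_Ju_i.\tag{6}$$
Since $x(x-\gamma)_+\geqslant\gamma(x-\gamma)_+$, we have
$$\sum_{i\notin J}u_i^\top F_Ju_i=\operatorname{tr}S_JF_J\geqslant\gamma\operatorname{tr}F_J.$$
There are at most $n$ indices $i\notin J$, so averaging Eq. (6) over them gives
$$\mathbb E_i\operatorname{tr}F_{J\cup\{i\}}\leqslant(1-\gamma/d)\operatorname{tr}F_J\leqslant e^{-\gamma/d}\operatorname{tr}F_J.$$

Now draw the elements of $I$ one at a time, without replacement. Starting from $\operatorname{tr}F_\varnothing\leqslant\operatorname{tr}S$, we obtain $\mathbb E_I\operatorname{tr}F_I\leqslant e^{-p\gamma/d}\operatorname{tr}S$. If $\|S_I\|\geqslant2\gamma$, then $\operatorname{tr}F_I\geqslant\gamma$, and Markov's inequality concludes the proof. ∎

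### A.2 Proof of Theorem 1

Dividing both $K$ and $\lambda$ by $n\lambda$ leaves $H_K$, $H_L$, $d$ and $T=R^2/\lambda$ unchanged, so we may assume that $n\lambda=1$. Let $\Delta=\|K-L\|$. Both $\Delta$ and $\operatorname{tr}H_K$ are at most $\operatorname{tr}K\leqslant nR^2=T$.

**Bounding the variance.** Since $H_M=\mathrm{Id}-(M+\mathrm{Id})^{-1}$ and $0\preccurlyeq L\preccurlyeq K$, we have $0\preccurlyeq H_L^2\preccurlyeq H_L\preccurlyeq H_K$. Eigenvalue monotonicity also gives $\operatorname{tr}H_L^2\leqslant\operatorname{tr}H_K^2$. Therefore, for every $I$,
$$\operatorname{tr}CH_L^2\leqslant\min\big\{\|C\|\operatorname{tr}H_K^2,\ \operatorname{tr}CH_K\big\}.\tag{7}$$

**Bounding the bias.** We have $\|(L+\mathrm{Id})^{-1}\|\leqslant1$ and
$$(L+\mathrm{Id})^{-1}z=\big[\mathrm{Id}+(L+\mathrm{Id})^{-1}(K-L)\big](K+\mathrm{Id})^{-1}z.$$
Taking norms gives
$$\mathrm{bias}(L)\leqslant(1+\Delta)^2\,\mathrm{bias}(K).\tag{8}$$
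To prove Eq. (3), it remains to show that $\mathbb E_I(1+\Delta)^2\leqslant1+4\delta$.

**Changing variables.** Let $\psi_i$ be the $i$-th column of $H_K^{1/2}$. Then $\|\psi_i\|^2=(H_K)_{ii}\leqslant d/n$, so Lemma 3 applies with $S=H_K$.

If $\Delta>0$, Eq. (1) provides a unit vector $v$ such that $v^\top Kv=\Delta$ and $K^{1/2}v$ vanishes on $I$. The vector $w=(K+\mathrm{Id})^{1/2}v$ satisfies $H_K^{1/2}w=K^{1/2}v$. Hence
$$Q_Iw=w,\qquad w^\top H_Kw=\Delta,\qquad\|w\|^2=1+\Delta,$$
and so $\|Q_IH_KQ_I\|\geqslant\Delta/(1+\Delta)$. As $\delta<1$, Lemma 3 with $\gamma=\delta/4$ yields
$$\mathbb P_I(\Delta\geqslant\delta)\leqslant\mathbb P_I\Big(\frac{\Delta}{1+\Delta}\geqslant\frac\delta2\Big)\leqslant\frac{4\operatorname{tr}H_K}{\delta}\,e^{-p\delta/(4d)}.\tag{9}$$

**Taking expectations.** If $T\leqslant\delta$, or if $n=1$ (so that $L=K$), then $\Delta\leqslant\delta$ for every $I$, and $(1+\Delta)^2\leqslant1+3\delta$. Otherwise $s=T/\delta>1$ and $n\geqslant2$, and Eqs. (2) and (9) give
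$$\mathbb P_I(\Delta\geqslant\delta)\leqslant4s\,(ns)^{-4}\leqslant\frac1{4s^3}.$$
Since $\Delta\leqslant T$ and $2T+T^2\leqslant3\delta s^2$, we get
$$\mathbb E_I(1+\Delta)^2\leqslant(1+\delta)^2+(2T+T^2)\,\mathbb P_I(\Delta\geqslant\delta)\leqslant1+3\delta+\frac{3\delta}{4s}\leqslant1+4\delta.$$
This proves Eq. (3). For white noise, $\frac1n\|C\|\operatorname{tr}H_K^2=\mathrm{variance}(K)$, and Eq. (4) follows. ∎

## Appendix B. Proof of Proposition 2

We have $R^2=\|\phi_2\|^2=1$, and $H_K\preccurlyeq K/n$ gives $d\leqslant1$. Let $e_1$ be the first basis vector, so that $\mathbb E_\varepsilon\|\hat z_M-z\|^2=\|H_Me_1\|^2$.

**Full matrix.** Since $Ke_1=\eta^2(1,0,1,\dots,1)^\top$,
$$0<\|H_Ke_1\|^2\leqslant\frac{\|Ke_1\|^2}{n^2}\leqslant\frac{\eta^4}{n}.$$

**Approximation.** With probability $\frac{(n-p)(n-p-1)}{n(n-1)}$, the set $I$ contains neither $1$ nor $2$. By Section 3, $L$ is then the Gram matrix of the projections of the $\phi_i$ onto the line spanned by $(1,1)$, and so $L_{21}=\eta/2$. Since $\|L\|\leqslant\operatorname{tr}K\leqslant n$, on this event
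$$\|H_Le_1\|^2\geqslant\frac{\|Le_1\|^2}{\|L+n\,\mathrm{Id}\|^2}\geqslant\frac{\eta^2}{16n^2}.$$
Multiplying by the probability of the event and dividing by $\eta^4/n$ gives the result. ∎
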